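# Hiding the Error: A Worst-Case Limit on Data-Dependent Bounds for AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire, Freund, Bartlett and Lee doubted that a theory of boosting could be both accurate and valid for all base learners and distributions. We confirm this doubt in the worst case. Consider AdaBoost by reweighting, with the base learner that returns the best single coordinate of a Boolean instance. For each large sample size $m$, we construct a random distribution on quasi-polynomially many coordinates. With high probability, after polynomially many rounds the training error is zero and the test error is either exactly $0$ or $1-o(1)$. Which case occurs is decided by a coin that is independent of the training set, so no statistic can tell them apart. We also treat a purpose-built base learner with advantage $\gamma\le 1/12$ over at most $e^d$ classifiers, where $d\gtrsim\ln m$ and $m\gtrsim d/\gamma^2$. Here the two errors are $0$ and $\Omega(d\ln(\gamma^2m/d)/(\gamma^2m))$, which is the order of the best margin bound.

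## 1 Introduction

A generalization bound is a prediction of the test error computed from the training set. This paper concerns how accurate any such prediction can be when the classifier is produced by AdaBoost.

Schapire, Freund, Bartlett and Lee [15] bounded the test error of a vote in terms of its training margins and the complexity of the base classifiers. Their bounds were far above the errors they measured. In their Section 8 they asked whether other statistics might do better, and in Section 5.3 they expressed doubt that a "perfect" theory exists. Such a theory would cover every base learner and every i.i.d. source and would still predict performance accurately.

Since then, bounds using many other statistics have appeared [4, 7, 12], and the worst-case error of AdaBoost has been determined up to constants [9, 10]. This work does not settle the question. A worst-case lower bound says that AdaBoost sometimes has large error. It leaves open that a good statistic could recognize those occasions and report a small error on all the others.

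There is reason to hope for such a statistic. Take the base learner from Section 5.2 of [15], which returns the coordinate of $x\in\{-1,+1\}^n$ that best predicts the label. If $\ln n$ is polylogarithmic in the sample size $m$, the training set gives the error of every base classifier to within about $1/\sqrt m$. The algorithm is deterministic and known, and it can be rerun on any part of the data.

We show that this is not enough. For this base learner and such an $n$, we construct a random distribution under which, with high probability and after polynomially many rounds, the test error is either $0$ or at least $1-2/\ln m$. The choice between the two is independent of the training set. It follows that every bound that holds with high confidence for all distributions is nearly vacuous on some distribution where AdaBoost usually makes no test errors at all. With polynomially many coordinates, the same holds with errors $0$ and at least $1/(8\ln^5m)$.

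The construction has two parts. The first is secret sharing [16]: the values of a random polynomial of degree $r$ at $r$ points say nothing about its leading coefficient, but one more value reveals it. We make the training set fall exactly one value short, and a test example supplies the missing one. The second part makes AdaBoost itself interpolate the polynomial. No single base classifier carries enough information for this, so the computation takes place in the weights of a small group of auxiliary examples.

In Section 2, we define what it means for the error to be hidden and derive the consequences for bounds. In Section 3, we prove the result just described. In Section 4, we allow a purpose-built base learner with a prescribed advantage and, for base classes of at least polynomial size, hide an error of the same order as the margin bound. In Section 5, we compare these results with earlier ones.

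Our distributions are artificial and depend on $m$. They limit what can be proved for all sources, and say nothing against estimates that work on the data met in practice.

## 2 Hidden Errors and Their Consequences

Let $S$ consist of $m\ge2$ independent examples from a distribution $\mathcal D$, and let $\mathcal H$ be a finite class of $\{-1,+1\}$-valued base classifiers. We use AdaBoost as in Section 3 of [15]. The weights $D_1$ are uniform. On round $t$, the base learner receives $S$ and $D_t$ and returns $h_t\in\mathcal H$ with weighted error $\epsilon_t$. We put
$$\alpha_t=\tfrac12\ln\frac{1-\epsilon_t}{\epsilon_t},\qquad F_t=\sum_{s\le t}\alpha_sh_s,\qquad A_t=\sum_{s\le t}\alpha_s,\qquad D_{t+1}(i)\propto e^{-y_iF_t(x_i)}.$$
The update gives total weight $1/2$ to the examples that $h_t$ misclassifies, and divides every other weight by $2(1-\epsilon_t)$. The margin of $(x,y)$ after $T$ rounds is $yF_T(x)/A_T$. The test error is $\mathrm{err}_T=\mathbf P_{\mathcal D}[yF_T(x)\le0]$.

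**Lemma 1** *If $0<\epsilon_t\le1/2-\gamma$ on every round, then $\alpha_t\ge2\gamma$, and every training margin exceeds $\gamma/2$ whenever $T\ge2\gamma^{-2}\ln m$.*

**Proof:** We have $\alpha_t\ge\tanh\alpha_t=1-2\epsilon_t\ge2\gamma$. Theorem 5 of [15] bounds the fraction of training margins that are at most $\theta$ by $\prod_te^{\theta\alpha_t}/\cosh\alpha_t$. For $\theta=\gamma/2$, each factor decreases in $\alpha_t$ on $[2\gamma,\infty)$. Since $\ln\cosh x\ge x^2/2-x^4/12$, it is at most $e^{\gamma^2}/\cosh2\gamma\le e^{-2\gamma^2/3}$. The product is therefore below $1/m$. ∎

Fix $m$ and a base learner. We say that the error is *$\varepsilon$-hidden from round $T_0$* if, for every $\pi\in(0,1)$, one can jointly generate a random distribution $\mathcal D$, a training set $S\sim\mathcal D^m$ and a bit $\xi$ so that:

1. $\mathbf P[\xi=1]=\pi$, and $\xi$ is independent of $S$.
2. With probability at least $1-1/m$, the following holds for all $T\ge T_0$. The training error is zero, $\mathrm{err}_T=0$ if $\xi=0$, and $\mathrm{err}_T\ge\varepsilon$ if $\xi=1$.

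**Lemma 2** *Suppose the error is $\varepsilon$-hidden from round $T_0$. Fix $T\ge T_0$, and let $B$ be any function of the training set, possibly randomized.*

*(i) For some fixed distribution, $|B(S)-\mathrm{err}_T|\ge\varepsilon/2$ with probability at least $1/2-1/m$.*

*(ii) Suppose that $\mathbf P[\mathrm{err}_T\le B(S)]\ge1-\delta$ for every distribution. Then for some fixed distribution,*
$$\mathbf P\left[\mathrm{err}_T=0\text{ and }B(S)\ge\varepsilon\right]\ge1-3\sqrt{\delta+1/m}.$$

**Proof:** It suffices to prove both inequalities on average over $\mathcal D$. For (i), take $\pi=1/2$. The indicator of $B(S)>\varepsilon/2$ differs from $\xi$ with probability $1/2$. When it does and property 2 holds, $B$ is off by at least $\varepsilon/2$.

For (ii), take $\pi=\sqrt{\delta+1/m}$, which we may assume is below $1$. By independence,
$$\pi\,\mathbf P[B<\varepsilon]=\mathbf P[\xi=1,\ B<\varepsilon]\le\delta+1/m=\pi^2 .$$
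So the event in (ii) has probability at least $1-2\pi-1/m\ge1-3\pi$. ∎

The function $B$ may depend on the base learner and on the way $\mathcal D$ is generated, and it may use unlimited computation.

We will use two facts about polynomials over a finite field. A *random polynomial of order $r$ with top $a$* is $az^r+\sum_{i<r}c_iz^i$, where the $c_i$ are independent and uniform.

* **(P1)** Its values at $r$ or fewer distinct points are independent and uniform, whatever $a$ is.
* **(P2)** Let $p$ be any such polynomial and $U$ a set of $r$ points. For each $a'$, exactly one polynomial $p'$ of degree at most $r$ with top $a'$ agrees with $p$ on $U$. It satisfies $p-p'=(a-a')\prod_{z'\in U}(z-z')$.

Both follow from the invertibility of Vandermonde matrices.

For convenience, all labels in our constructions are $+1$. To obtain Boolean instances with balanced labels, replace an instance $x$ by the example $((y\,h(x))_{h\in\mathcal H},\,y)$, where $y$ is an independent uniform sign. The base classifiers then become coordinates, and no weight, margin or error changes.

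## 3 Boosting the Best Coordinate

The *best-coordinate learner* on $\{-1,+1\}^n$ returns a classifier $x\mapsto x_j$ of least weighted error, breaking ties arbitrarily. Negated coordinates and constants are not among its choices.

**Theorem 3** *There is a constant $C$ such that, for all sufficiently large $m$, the following hold for AdaBoost with the best-coordinate learner.*

*(a) For some $n\le\exp(C\ln^{12}m)$, the error is $(1-2/\ln m)$-hidden from round $m^C$.*

*(b) For some $n\le m^C$, the error is $1/(8\ln^5m)$-hidden from round $m^C$.*

*In each case, one fixed vote has margin at least $1/m$ on the support of every distribution used.*

The proof rests on a lemma which shows that AdaBoost can be made to carry out a prescribed computation on its training set.

### 3.1 Computing with the weights

A *network* over a finite set $\Omega$ of *records* consists of at least six *gates*, arranged in levels $1,\dots,L$. Each gate has a finite nonempty set of *states*, and each state *rejects* a subset of $\Omega$. There are two kinds of gate.

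* A *source* $g$ assigns each of its states a *price* in $\{0,\dots,w_g\}$.
* Any other gate $g$ has $w_g\ge1$ incoming *wires* from gates on lower levels. For each wire, every state of the sending gate specifies a bit that it *sends*, and every state of $g$ specifies a bit that it *expects*.

The *size* of the network is $W=L+\sum_g(1+w_g)$.

Given a set of records, call a state *admissible* if it rejects none of them. The set *determines* the states $(c_g)$ if two conditions hold. For each source, $c_g$ is the unique cheapest admissible state. For each other gate, $c_g$ is the unique admissible state that expects, on every incoming wire, the bit sent by the sender's state $c_{g'}$.

**Lemma 4** *Consider a network of size $W$ with $L$ levels and at most $\sigma$ states per gate. There are a set $\Gamma$ of $O(W)$ control instances and a class $\mathcal H$ of $O(W\sigma)$ classifiers on $\Omega\cup\Gamma$ with the following properties.*

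*(i) For any choice of one state per gate, some vote has margin $\Omega(1/W)$ on $\Gamma$ and on every record rejected by at most one chosen state.*

*(ii) Let $S$ have size $m$, contain all of $\Gamma$, and have records that determine states $(c_g)$. Run AdaBoost, choosing a classifier of least weighted error on each round. Then for all $T\ge54^Lm^{C}$, where $C$ is an absolute constant, the training error is zero. Moreover, $F_T(\omega)>0$ for every record $\omega$ rejected by at most one of the $c_g$, and $F_T(\omega)<0$ for every other record.*

**Proof:** Add three gates, called *pumps*, to each level. A pump has one state, rejects nothing and has no wires. Let $G$ be the total number of gates.

Each gate $g$ has two *slots*, $(g,1)$ and $(g,2)$. Slot $(g,i)$ contains one classifier $(g,i,c)$ for each state $c$ of $g$. Five auxiliary slots $a_1,a_2,b_1,b_2,b_3$ contain one classifier each. One more classifier, called *idle*, belongs to no slot. We define the classifiers by listing all of their mistakes.

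*Records.* The idle classifier errs on every record. The classifier $(g,i,c)$ errs on the records that $c$ rejects.

*Timers.* These control instances regulate how much weight each slot receives. For a set $J$ of slots, the *upper timer* of $J$ is misclassified by the idle classifier and by the slots in $J$. The *lower timer* of $J$ is misclassified by the slots outside $J$. For all $g,i,j$, we include the upper timers of
$$\{(g,i),a_j\},\qquad\{b_1,b_2,b_3\},\qquad\{(g,1),(g,2)\},$$
and the lower timers of
$$\{a_1,a_2\},\qquad\{(g,1),(g,2),b_j\}.$$

*Cells.* These control instances carry prices and bits.

* Each slot $(g,i)$ of a source owns cells numbered $1,\dots,w_g$. The classifier $(g,i,c)$ errs on those numbered up to the price of $c$.
* For each wire into a gate $g$, each slot $(g,i)$ owns two cells, marked $0$ and $1$. Every classifier of the sending gate errs on the cell marked with the bit it sends. The classifier $(g,i,c)$ errs on the cell marked with the *complement* of the bit it expects.
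* The level of a cell is that of its owner. A pump on level $\ell$ errs on all cells of level at most $\ell$.

Consider any nonnegative combination of classifiers with total weight $A$. Let $I$ be the weight of the idle classifier, $\lambda(J)$ the weight of the slots in $J$, and $\lambda(g)$ the weight of the two slots of $g$. Put $u=A/2-I$, so that all slots together have weight $I+2u$. The unnormalized vote equals $2(u-\lambda(J))$ on the upper timer of $J$, and $2(\lambda(J)-u)$ on the lower timer.

*Step 1: a vote with positive margin.* Choose a state for each gate. Give weight $8$ to each of the two corresponding classifiers, $11$ to each $a_j$ and $5$ to each $b_j$. Choose $I$ so that $u=20$. Then $A=32G+34\le40G$.

The vote is at least $2$ on every timer, and at least $8$ on a record rejected by at most one chosen state. On a cell, the idle and auxiliary classifiers are correct, so the vote is at least $2(I+37)-A=34$. All these margins are at least $1/(20G)$, which proves (i).

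Under the hypotheses of (ii), apply this to the states $c_g$. It follows that $\epsilon_t\le1/2-\gamma$ on every round, where $\gamma=1/(40G)$. Also $\epsilon_t>0$, since every classifier errs on some timer.

*Step 2: the timers fix the proportions.* Let $t_1=\lceil2\gamma^{-2}\ln m\rceil$. From now on $t\ge t_1$, and a subscript $t$ refers to the combination $F_t$. By Lemma 1, every training margin exceeds $\gamma/2$.

In particular, all timers are classified correctly. So one of the $a_j$ has weight above $u_t/2$, and one of the $b_j$ has weight below $u_t/3$. The remaining timers then give, for all $g$ and $i$,
$$\lambda_t(\{(g,i)\})<u_t/2,\qquad 2u_t/3<\lambda_t(g)<u_t. \tag{1}$$
The slots have total weight below $(G+3)u_t$, so $A_t<3Gu_t$. Since $A_t\ge2\gamma t$,
$$u_t>\frac{A_t}{3G}\ge\frac{t}{60G^2}>50\ln m. \tag{2}$$

Let $E_t(x)$ be the sum of the $\alpha_s$, $s\le t$, for which $h_s$ errs on $x$. Then $D_{t+1}(i)\propto e^{2E_t(x_i)}$. Let $\Pi_\ell$ be the weight at time $t$ of the pumps on levels $\ell$ and above. By (1), $\Pi_\ell-\Pi_{\ell+1}>2u_t$. Apart from pumps, a cell is misclassified only by its owner and by at most one sending gate. Hence every cell $x$ of level $\ell$ satisfies
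$$\Pi_\ell\le E_t(x)<\Pi_\ell+\tfrac32u_t, \tag{3}$$
and every cell $x$ of level greater than $\ell$ satisfies
$$E_t(x)<\Pi_\ell-\tfrac12u_t. \tag{4}$$
At least six gates are not pumps, so the slots have total weight above $\Pi_1+4u_t$. Therefore every record $\omega$ satisfies
$$E_t(\omega)\ge I_t>\Pi_1+2u_t. \tag{5}$$

*Step 3: the gates settle, level by level.* Let $v_t=\min_g\lambda_t(g)$. This quantity is nondecreasing and lies between $2u_t/3$ and $u_t$, so by (2) it tends to infinity. A round changes the weight of at most one gate, so $v_{t+1}<u_t<\frac32v_t$.

Let $t_{\ell+1}$ be the first time at which $v_t\ge36v_{t_\ell}$. Then $v_{t_{\ell+1}}<54v_{t_\ell}$, and
$$u_t>24u_{t_\ell}\quad\text{for all }t\ge t_{\ell+1}. \tag{6}$$

We claim that if $g$ is on level $\ell$, $t\ge t_\ell$ and $h_{t+1}=(g,i,c)$, then $c=c_g$. We argue by induction on $\ell$.

Let $c\ne c_g$, and compare $h=(g,i,c)$ with $h^*=(g,i,c_g)$. Call a training example a *loss* if $h^*$ errs on it and $h$ does not. The two classifiers agree on timers, and $c_g$ is admissible, so every loss is a cell.

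We will find a *witness*: a training example on which $h$ errs and $h^*$ does not, and whose value of $E_t$ exceeds that of every loss by at least $u_t/12$. By (2), a witness weighs more than $m$ times as much as any loss. So $h^*$ has strictly smaller weighted error, and $h$ is not chosen. There are three cases.

* *The state $c$ is not admissible.* A training record that it rejects is a witness, by (3) and (5).

* *The state $c$ is admissible and $g$ is a source.* Then $c$ has a higher price than $c_g$, so every loss has level greater than $\ell$. The slot's own cell numbered with the price of $c$ is a witness, by (3) and (4).

* *The state $c$ is admissible and $g$ is not a source.* Then $c$ expects the wrong bit on some wire. By induction, every sender has used only its correct state after round $t_{\ell-1}$. By (1) and (6), the weight it has put on other states is below $u_t/24$. So, on each wire into this slot, the cell marked with the correct bit has
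$$E_t>\Pi_\ell+\tfrac23u_t-\tfrac1{24}u_t=\Pi_\ell+\tfrac{15}{24}u_t,$$
while the other cell has
$$E_t<\Pi_\ell+\tfrac1{24}u_t+\tfrac12u_t=\Pi_\ell+\tfrac{13}{24}u_t.$$
Every loss is a cell of the second kind or has level greater than $\ell$. On a wire where $c$ expects the wrong bit, the cell of the first kind is a witness.

This proves the claim.

*Step 4: the final vote.* An example's weight at most halves in a round. Hence $\epsilon_t\ge2^{-t}/m$ and $\alpha_t\le t+\ln m$ for every $t\ge1$. Since $G\le|\Gamma|\le m$, we get $v_{t_1}\le A_{t_1}\le m^{O(1)}$. Consequently
$$A_{t_L}<5Gv_{t_L}\le54^Lm^{O(1)}.$$
For $T\ge54^Lm^C$ with $C$ large enough, we therefore have $A_T\ge2\gamma T>200GA_{t_L}$.

Let $\mathcal R$ be the set of gates whose state $c_g$ rejects $\omega$. Only correct states are used after round $t_L$, so $F_T(\omega)$ differs from
$$2\Big(u_T-\sum_{g\in\mathcal R}\lambda_T(g)\Big)$$
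by at most $2A_{t_L}<A_T/(100G)$. If $|\mathcal R|\le1$, the displayed quantity is at least the vote on an upper timer, which exceeds $\gamma A_T/2=A_T/(80G)$. If $|\mathcal R|\ge2$, then by (1) and (2) it is below $-2u_T/3<-2A_T/(9G)$. In both cases $F_T(\omega)$ has the stated sign. ∎

### 3.2 Sharing a secret among the examples

All control instances must appear in the training set, so we want a network of size $o(m)$. It must nevertheless process almost $m$ records. We therefore share the secret in two stages, so that the network handles only the fluctuations in the numbers of records falling in different blocks.

**Proof:** (of Theorem 3) Let $\mathbb F$ be the field of prime order $q\in[m^4,2m^4]$. The construction has a number $K$ of *blocks*, a set $Z\subseteq\mathbb F$ of *locations*, and integers $0\le r_-<r_+$, all chosen at the end. Number the pairs $(k,r)$ with $1\le k\le K$ and $r_-\le r\le r_+$ as $\iota(k,r)\in\{1,\dots,N\}\subset\mathbb F$. We will have $N\le m$.

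*The distribution.* Independently for each $j\in\{0,\dots,N\}$, draw the following:

* a bit $s_j$ with mean $\pi$;
* a random polynomial $Q_j$ of order $j$ with top $s_j$;
* for each $(k,r)$, a random polynomial $p_{j,k,r}$ of order $r$ with top $Q_j(\iota(k,r))$.

A record consists of a block $k$, a location $z\in Z$, and a table of field elements indexed by the pairs $(j,r)$. It is *genuine* if each entry $(j,r)$ equals $p_{j,k,r}(z)$. The distribution $\mathcal D$ gives a fixed mass to each genuine record and spreads the rest uniformly over $\Gamma$. The network, and hence $\Gamma$ and $\mathcal H$, will not depend on the polynomials.

The *skeleton* of $S$ is $S$ with its tables erased. It is independent of the polynomials. Let $U_k$ be the set of locations seen in block $k$, and let $r_k=|U_k|$. Call the skeleton *good* if it contains all of $\Gamma$ and $r_-\le r_k\le r_+$ for every $k$.

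For a good skeleton, call the pair $(k,r)$ *exposed* if $r<r_k$. The number of exposed pairs is
$$\nu=\sum_k(r_k-r_-).$$
Set $\xi=s_\nu$. If the skeleton is not good, let $\xi$ be a fresh bit with mean $\pi$.

*Independence.* Condition on a good skeleton. Table entries with $j\ne\nu$ are independent of everything drawn for the index $\nu$. Given $Q_\nu$, the polynomials $p_{\nu,k,r}$ are independent. If $(k,r)$ is not exposed, the values of $p_{\nu,k,r}$ on $U_k$ are uniform, by (P1).

Thus the law of $S$ depends on $Q_\nu$ only through its values at the $\nu$ exposed points. By (P1) again, those values are uniform whatever $s_\nu$ is. So $\mathbf P[\xi=1\mid S]=\pi$, as required.

*The network.* Numbers are sent in binary, on $O(\log m)$ wires each. An *arithmetic gate* computes an arbitrary function of at most two such numbers. Its states are its possible inputs. Each state expects that input, sends the function value, and rejects nothing. The network has five stages.

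1. Each block $k$ has a source, its *counter*. Its states are the sets $U\subseteq Z$ with $r_-\le|U|\le r_+$. State $U$ has price $|U|-r_-$, sends $|U|$, and rejects the records of block $k$ whose location is outside $U$. The unique cheapest admissible state is $U_k$.

2. A binary tree of arithmetic gates computes $\nu$.

3. Each pair $(k,r)$ has a *reader*. Its state $(j,\rho,p)$ expects $\nu=j$ and $r_k=\rho$.
   * If $r\ge\rho$, then $p=0$, and the state rejects nothing and sends $(0,0)$.
   * If $r<\rho$, then $p$ is any polynomial of degree at most $r$. The state rejects the records of block $k$ whose entry $(j,r)$ differs from the value of $p$ at their location. It sends $1$ together with the coefficient of $z^r$ in $p$.

   For an exposed pair, at least $r+1$ locations have been seen, so the determined state has $p=p_{\nu,k,r}$.

4. Let $\hat Q$ be the polynomial of degree less than $\nu$ that agrees with $Q_\nu$ at the exposed points. Arithmetic gates, described below, compute $\hat Q(i)$ at every unexposed $i\in\{1,\dots,N\}$. Their outputs at exposed points are immaterial.

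5. Each pair $(k,r)$ has a *tester*. Its state $(j,\rho,\kappa,p)$ expects $\nu=j$, $r_k=\rho$, and output $\kappa$ from stage 4 at $\iota(k,r)$.
   * If $r\ne\rho$, then $p=0$ and the state rejects nothing.
   * If $r=\rho$, then $p$ is any polynomial of degree at most $r$ with top $\kappa$, and the state rejects records as a reader does.

   By (P2), exactly one state with the correct inputs is admissible.

For stage 4, let $(e_i,\kappa_i)$ be the output of reader $i$, and put $R_i=\prod_{i'\ne i:\,e_{i'}=1}(i-i')$, a nonzero element of $\mathbb F$. For unexposed $i$, Lagrange's formula reads
$$\hat Q(i)=R_i\sum_{i'\ne i}\frac{e_{i'}\kappa_{i'}}{R_{i'}}\,(i-i')^{-1}.$$
The sum is a convolution with a fixed sequence. Following Didier [1], the discrete logarithms of the $R_i$ are also given by a convolution, that of $(e_i)$ with the logarithms of the nonzero differences, reduced modulo $q-1$.

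Both can be obtained from convolutions of integer sequences of length below $2N$ with entries in $[0,q)$. We compute these exactly by the radix-2 fast Fourier transform, modulo a prime congruent to $1$ modulo the least power of two above $8Nq^2$. By Linnik's theorem [14], the least prime congruent to $1$ modulo $J$ is at most $J^{O(1)}$, so our prime has $O(\log m)$ bits. This takes $O(N\log N)$ arithmetic gates on $O(\log N)$ levels.

Altogether, the network has
$$W=O(N\ln^2m),\qquad L=O(\ln m),\qquad\sigma\le q^{r_+}m^{O(1)}.$$

*The test error.* Suppose the skeleton is good, so that Lemma 4(ii) applies for all $T\ge m^{O(1)}$. Control instances and seen records are classified correctly.

A genuine record in block $k$ at an unseen location $z$ is rejected by its counter. The only other gate that can reject it is the tester of $(k,r_k)$. By (P2) applied twice, the polynomial $p$ of that tester satisfies
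$$p_{\nu,k,r_k}(z)-p(z)=s_\nu\prod_{i\text{ exposed}}\big(\iota(k,r_k)-i\big)\prod_{z'\in U_k}(z-z').$$
Both products are nonzero. So if $\xi=0$, the test error is zero. If $\xi=1$, it equals the total mass of the unseen genuine records.

*Parameters for (a).* Let $K=\lceil m/\ln^{11}m\rceil$ and $Z=\mathbb F$. Give the genuine records equal masses totalling $1-1/\ln m$. The expected number $\mu$ of examples in a block lies between $\frac12\ln^{11}m$ and $\ln^{11}m$. Put
$$r_-=\lfloor\mu-3\ln^6m\rfloor,\qquad r_+=\lceil\mu+3\ln^6m\rceil.$$
Then $N=O(m/\ln^5m)$, $W=O(m/\ln^3m)$ and $\ln|\mathcal H|=O(\ln^{12}m)$.

By the Chernoff bound, the number of examples in a given block falls outside $[r_-,r_+]$ with probability at most $2m^{-3}$. Some location is repeated with probability at most $m^2/q\le m^{-2}$. Each control instance has mass $\Omega(\ln^2m/m)$, so some control instance is missed with probability at most $me^{-\Omega(\ln^2m)}$.

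Hence, for large $m$, the skeleton is good with probability at least $1-1/m$. The unseen records then have mass at least $(1-1/\ln m)(1-r_+/q)\ge1-2/\ln m$.

*Parameters for (b).* Let $K=\lceil m/\ln^5m\rceil$, $Z=\{0\}$, $r_-=0$ and $r_+=1$. Give each of the $K$ genuine records mass $1/(4m)$. Now $W=O(m/\ln^3m)$ and $|\mathcal H|\le m^{O(1)}$.

With probability at least $1-1/m$, all of $\Gamma$ appears and, by the Chernoff bound, at most $K/2$ examples are records. The skeleton is then good, and the unseen records have mass at least $K/(8m)\ge1/(8\ln^5m)$.

Finally, every gate other than a counter has a state that rejects nothing. With these states, each record is rejected at most once. Since $W=o(m)$, Lemma 4(i) gives a fixed vote with margin at least $1/m$ everywhere. Passing to coordinates as in Section 2 completes the proof. ∎

### 3.3 Discussion of the example

The proof shows how leave-one-out cross-validation is misled in part (a). Suppose that the locations are distinct and every $r_k$ exceeds $r_-$. Deleting a record replaces $\nu$ by $\nu-1$, and the deleted record is then misclassified exactly when $s_{\nu-1}=1$. So all the held-out records give the same answer, but that answer is $s_{\nu-1}$, while the test error is governed by the independent bit $s_\nu$.

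## 4 The Accuracy Attainable at a Given Margin

When the margins are large, the margin bound limits how much error can be hidden. Høgsgaard [9] proved the following for a base class of VC-dimension $d$. With probability at least $1-\delta$, every vote whose training margins all exceed $\theta$ has test error
$$O\left(\frac{d\,\max\{1,\ln(\theta^2m/d)\}}{\theta^2m}+\frac{\ln(e/\delta)}m\right). \tag{7}$$
For finite classes, see also Larsen and Schalburg [13]. We now show that an error of this full order can be hidden. The base learner here is designed for the purpose. It is deterministic and sees only the weighted training set.

**Theorem 5** *There are constants $c,C>0$ with the following property. Let $0<\gamma\le1/12$, $d\ge C\ln m$ and $m\ge Cd/\gamma^2$. Then there are a class $\mathcal H$ with $\ln|\mathcal H|\le d$ and a base learner over $\mathcal H$ for which the error of AdaBoost is $\varepsilon$-hidden from round $T_0=2\gamma^{-3}\ln^2m$, where*
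$$\varepsilon=c\,\frac{d\ln(\gamma^2m/d)}{\gamma^2m}.$$
*With probability at least $1-1/m$, moreover, $\epsilon_t\le1/2-\gamma$ on every round, and all training margins exceed $\gamma/2$ for $T\ge T_0$.*

**Proof:** Put $b=\lfloor d/(144\gamma^2)\rfloor$ and $M=\lceil4m/\ln(m/b)\rceil$. For large $C$, we have $M\le m$. Let $\mathbb F$ have prime order between $M$ and $2M$, and fix a set $Z\subseteq\mathbb F$ of $M$ locations.

*The distribution.* Independently for each $r\in\{0,\dots,M\}$, draw a bit $s_r$ with mean $\pi$ and a random polynomial $p_r$ of order $r$ with top $s_r$. The distribution gives mass $\gamma/8$ to a special instance $*$. The rest is uniform over the instances $(z,p_0(z),\dots,p_M(z))$ with $z\in Z$.

Let $U$ be the set of seen locations, $\nu=|U|$ and $\xi=s_\nu$. Conditioning on the locations and applying (P1) shows that $\xi$ has mean $\pi$ and is independent of $S$.

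Call $S$ *good* if three conditions hold:

* the instance $*$ occurs at least once and at most $\gamma m/4$ times;
* no location occurs more than $m/4$ times;
* at least $b$ locations are unseen.

The expected number of unseen locations is at least
$$Me^{-2m/M}\ge M\sqrt{b/m}\ge4b.$$
Their indicators are negatively associated, so the Chernoff bound applies [3], and the third condition fails with probability at most $e^{-b}$. The first two are ordinary binomial tail estimates. For large $C$, the training set is good with probability at least $1-1/m$.

*The base class.* Let $Y=Z\times\mathbb F$. Let $\mathcal P$ be the law of a function $\phi:Y\to\{-1,+1\}$ whose values are independent with mean $4\gamma$. Put $\beta=\frac12\gamma^3e^{-d/2}$.

By Sauer's lemma, at most $2^{3(|Y|+1)^2}$ subsets of $\{-1,+1\}^Y$ are intersections of three halfspaces. A sample of $\lceil3(|Y|+1)^2/\beta\rceil$ functions from $\mathcal P$ misses a given set of probability at least $\beta$ with probability at most $e^{-3(|Y|+1)^2}$. Hence some set $\Phi$ of at most that size meets every such intersection of probability at least $\beta$.

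For $\phi\in\Phi$ and $0\le r\le M$, the classifier $h_{\phi,r}$ maps $(z,x_0,\dots,x_M)$ to $\phi(z,x_r)$, and maps $*$ to $+1$. These classifiers form $\mathcal H$. Since $|Y|\le2m^2$ and $1/\gamma\le\sqrt m$, we have $|\mathcal H|\le m^{O(1)}e^{d/2}\le e^d$.

*The run.* Fix a good $S$. By (P2), it leaves two candidates $p^0$ and $p^1$ for $p_\nu$, with tops $0$ and $1$. They differ at every unseen location. Define a set $V\subset Y$ with target signs $\tau$ as follows.

* For every unseen $z$, include $(z,p^0(z))$ with sign $+1$.
* For the first $b$ unseen $z$, include $(z,p^1(z))$ with sign $-1$.

We choose $h_t=h_{\phi_t,\nu}$ inductively. With $\eta=\gamma/\ln m$, let
$$\Psi_t=\sum_{v\in V}\exp\Big(-\eta\,\tau(v)\sum_{s\le t}\alpha_s\phi_s(v)\Big),$$
and let $w_t$ be the distribution on $V$ proportional to the terms of $\Psi_{t-1}$. The weight of a location is the total $D_t$-weight of its copies in $S$. We take the first $\phi_t\in\Phi$ that meets three requirements:

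1. $h_t$ errs on the third heaviest location;
2. $\sum_iD_t(i)h_t(x_i)\ge2\gamma$;
3. $\sum_vw_t(v)\tau(v)\phi_t(v)\ge2\gamma$.

Each requirement is a halfspace, so it suffices to show that together they have $\mathcal P$-probability at least $\beta$. We use the fact that a variable bounded above by $1$, with mean at least $4\gamma$, is at least $2\gamma$ with probability at least $2\gamma$.

With probability at least $1/12$, a random $\phi$ is correct on the two heaviest locations and wrong on the third. These three then contribute at least a third of their total weight to the sum in requirement 2. As $4\gamma\le1/3$, the conditional mean of that sum is at least $4\gamma$. So requirements 1 and 2 hold with probability at least $\gamma/6$.

Requirement 3 involves only unseen locations and is independent of the other two. Let $\mathcal P'$ be obtained from $\mathcal P$ by changing the mean to $-4\gamma$ at the $b$ points with sign $-1$. Under $\mathcal P'$, requirement 3 has probability at least $2\gamma$. Also,
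$$\mathbf E_{\mathcal P}\left[\Big(\frac{d\mathcal P'}{d\mathcal P}\Big)^2\right]=\Big(1+\frac{64\gamma^2}{1-16\gamma^2}\Big)^b\le e^{72\gamma^2b}\le e^{d/2}.$$
By the Cauchy–Schwarz inequality, its $\mathcal P$-probability is at least $4\gamma^2e^{-d/2}$. The product of the two probabilities is at least $\beta$, so $\phi_t$ exists. Requirements 1 and 2 give $0<\epsilon_t\le1/2-\gamma$, and Lemma 1 gives the claim about the margins.

*The steps are bounded.* We claim that on every round no location has weight above $1/2$, and three locations have weight at least $\gamma/(4m)$. This holds on round 1 because $S$ is good.

Suppose it holds on round $t$. The weight of $*$ only decreases, so it is at most $\gamma/4$. The correctly classified locations therefore have total weight at least $1/2+3\gamma/4$. Since none exceeds $1/2$, two of them have weight at least $3\gamma/(4m)$, and they keep at least half of it after the update.

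After the update, the misclassified locations have total weight $1/2$, so one of them has weight at least $1/(2m)$. The correctly classified examples also have total weight $1/2$, so no location exceeds $1/2$. This proves the claim. By requirement 1, $\epsilon_t\ge\gamma/(4m)$, and so $\alpha_t\le\ln m$.

*The test error.* We have $\eta\alpha_t\le\gamma$. Requirement 3 and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\Psi_t\le\Psi_{t-1}\big(1-2\gamma\eta\alpha_t+\eta^2\alpha_t^2\big)\le\Psi_{t-1}e^{-\gamma\eta\alpha_t}.$$
Since $\Psi_0\le2m$ and $\alpha_t\ge2\gamma$, we get $\Psi_T<1$ for $T\ge T_0$. So the vote has sign $\tau(v)$ at every $v\in V$.

If $\xi=0$, then $p_\nu=p^0$, and every instance in the support is classified correctly. If $\xi=1$, then $p_\nu=p^1$, and at least $b$ locations are misclassified. Their mass is at least $b/(2M)$, which is at least $\varepsilon$ for a suitable $c$.

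*The base learner.* The choices above depend on the history of the run, but that history is determined by $S$. The weight of $*$ shrinks by a factor of at least $1+2\gamma$ on each round, so $D_t$ identifies $t$. Given a good $S$ and weights $D$, the base learner replays the run and returns $h_t$ if $D=D_t$ for some $t$. On all other inputs it returns a classifier of least weighted error. ∎

By (7) with $\delta=1/m$, on training sets where all margins exceed $\gamma/2$, the constant estimate $0$ is accurate to $O(\varepsilon)$ outside an event of probability $1/m$. By Lemma 2 and Theorem 5, every estimate is off by $\varepsilon/2$ with probability nearly $1/2$ on some distribution. In this range of parameters, and in the worst case over base learners and distributions, no statistic improves on the accuracy of the margin bound by more than a constant factor.

## 5 Relation to Earlier Lower Bounds

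### 5.1 Lower bounds for voting methods

Grønlund et al. [7, 8] showed that some votes with large margins have errors close to the margin bounds. Høgsgaard, Larsen and Ritzert [10] showed that an adversarial base learner can force AdaBoost itself to an error of order (7). The proof of Theorem 5 borrows from this work the coupon-collector distribution, the use of a random base class, and the idea of a base learner that places its mistakes on unseen points.

Those results exclude smaller bounds that depend only on the margins, the sample size and the complexity of $\mathcal H$. They do not exclude bounds that use other features of the data, since the large errors they produce might be detectable. Theorem 5 produces an error of the same order that cannot be distinguished from zero error. Its assumption $d\ge C\ln m$ is more restrictive than the assumption on $d$ in [10]. Theorem 3 needs no adversarial base learner.

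### 5.2 Lower bounds for error estimation

Kearns and Ron [11] showed that the leave-one-out estimate can fail badly for unstable algorithms. This concerns one particular estimate.

The closest work to ours is that of Gastpar, Nachum, Shafer and Weinberger [5, 6]. They formalized the question of whether *any* function of the training set can estimate the error of an algorithm. They gave negative answers in overparameterized settings, with examples that include linear functions over finite fields. Our notion of a hidden error is a strong form of their inestimability, and our use of polynomials at the interpolation threshold is in the same spirit.

An example of that kind can be turned into a degenerate statement about AdaBoost, in which the base learner fits all the data on the first round. But the error of a single base classifier can be estimated to within $O(\sqrt{\ln|\mathcal H|/m})$. A constant gap obtained in this way therefore requires exponentially many base classifiers. In Theorem 3(a), $\ln|\mathcal H|$ is polylogarithmic, and the uncertainty is created by the voting.

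Encoding a computation in the run of a greedy optimization method has precedents, for instance in the work of Disser and Skutella [2] on the simplex algorithm. Lemma 4 does this for AdaBoost in a way that tolerates the random multiplicities of an i.i.d. sample.

## 6 Open Problems

Theorem 3 hides a constant error using quasi-polynomially many coordinates. We do not know whether polynomially many suffice. Nor do we know whether the result survives when the base class is closed under negation, as the class of all decision stumps is, or whether Theorem 5 holds for a base learner that minimizes the weighted error. Our proofs also do not cover boosting by resampling.

The constructions depend on the exact number of examples seen. It would be useful to find a natural condition on the distribution that rules out such thresholds and makes the error of AdaBoost estimable, even where its margins are too small for the margin bounds to say anything.
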